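# The Error Exponent of Maximum Likelihood Adaptive Quantization: A Ceiling of One Bit per Sensor

Claude

*Autonomous unpublished manuscript*

***Abstract*—** In the adaptive quantization (AQ) scheme of Fang and Li, $N$ sensors observe an unknown mean in Gaussian noise of known variance $\sigma_w^2$ and broadcast one bit each. Every sensor thresholds at the unconstrained maximum likelihood (ML) estimate computed from the earlier bits. We ask how often the final estimate is wrong by a fixed amount $\epsilon$. Conditionally on a successful two-bit initialization, we determine the error exponent for every $\epsilon>0$ by a variational formula. It is always strictly below the best exponent of sequential one-bit schemes, although the ratio tends to one as $\epsilon\to0$. It never exceeds $\ln2$, and it equals $\ln 2$ for all $\epsilon\ge2.5\sigma_w$, where the error probability is $2^{-N}\exp(-\Theta(N^{3/4}))$. No other fusion rule can lift this ceiling in the worst case. In contrast, delta modulation with a step of $\sigma_w/\sqrt N$ and averaging attains the best exponent, which is unbounded in $\epsilon/\sigma_w$.

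***Index Terms*—** Adaptive quantization, distributed estimation, error exponent, maximum likelihood recursion.

## I. Introduction

A sensor network that raises alarms must keep the probability of a gross error very small, and the variance of its estimate says little about that probability. We study this issue for the observations

$$x_n=\theta+w_n,\qquad n=1,\dots,N,$$

where the $w_n$ are independent $\mathcal N(0,\sigma_w^2)$ variables. Sensor $n$ hears the earlier bits and broadcasts $b_n=\operatorname{sgn}(x_n-\tau_n)$. A fusion center (FC) estimates $\theta$ from the $N$ bits. Throughout, all lengths are in units of $\sigma_w$.

Li and Fang [2] moved the threshold $\tau_n$ by a fixed step (AQ-FS). Fang and Li [1] instead placed it at the current ML estimate (AQ-ML) and obtained the asymptotic Cramér–Rao bound $\pi/(2N)$. Feedback of ML estimates also appears in [3] and in sequential design [4], where consistency and asymptotic normality have been studied [5], [6]. Kipnis and Duchi [7] showed that $\pi/(2N)$ is optimal among adaptive one-bit schemes.

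Less is known about tails. Lau and Scarlett [8] give high-confidence sample complexities up to constant factors. The closest work is that of Kim, Ahn and Min [9]. They analyze a related recursion, with a moment estimator and thresholds in a bounded interval, and characterize its error exponent through the Fisher information, that is, for small $\epsilon$. We know of no earlier exact exponent for an ML threshold recursion at a fixed accuracy.

In this paper we compute that exponent for AQ-ML and find that it stops growing once $\epsilon$ reaches a few standard deviations. The cause is the recursion's memory. About $\sqrt N$ unlucky bits can carry the threshold a distance of order $N^{1/4}$, and correcting them then uses up nearly all the remaining sensors. This episode has probability $2^{-N+o(N)}$ under every fixed $\theta$.

Section II establishes the benchmark over all one-bit schemes. Section III contains the main results, and Section IV compares the exponents numerically. Proofs are in the appendices.

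## II. Fixed Step Size Approach

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $\lambda=\phi/\Phi$, $\lambda_0=\lambda(0)=\sqrt{2/\pi}$ and $c=-\lambda'$. Sampford [10] proved that $0<c<1$ and that $c$ is decreasing. Hence $\lambda$ is convex, and it is log-concave because $(\ln\lambda)''=c-1$. For $x\ge0$,

$$\max\{x,\lambda_0+\tfrac2\pi x\}\le\lambda(-x)\le\lambda_0+x,\qquad -\ln\Phi(-x)\ge\frac{x^2}2,\qquad -\ln\Phi(x)\le\frac{\ln2}{\lambda_0}\lambda(x).\tag{1}$$

The last bound comes from integrating $\lambda(x+s)\le\lambda(x)\lambda(s)/\lambda_0$ over $s\ge0$. Define

$$D(x)=-\tfrac12\ln[4\Phi(x)\Phi(-x)],\qquad z(x)=\tfrac12\ln\frac{\Phi(x)}{\Phi(-x)},$$

so that $\Phi(\pm x)=\frac12e^{-D(x)\pm z(x)}$ and $D=\ln\cosh z$. The function $z$ is odd, is convex on $[0,\infty)$, and has $z'\ge\lambda_0$. Polar coordinates give the classical formula

$$4\Phi(x)\Phi(-x)=\frac4\pi\int_0^{\pi/4}e^{-x^2/(2\cos^2a)}\,da.$$

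It follows that

$$D(x)=\psi(x^2),\quad\psi\text{ increasing and strictly concave},\quad\psi(0)=0,\quad\psi'(0)=\tfrac1\pi,\quad\psi'(\infty)=\tfrac14.\tag{2}$$

We write $K$ for positive constants that may change from line to line. They may depend on fixed parameters, but never on $N$ or on the bits.

*Proposition 1:* Fix $\theta$ and $\epsilon>0$.

(a) Let each $b_n$ be any, possibly randomized, binary function of $x_n$ and the earlier bits. Every fusion rule $g$ satisfies
$$\max_{\vartheta=\theta\pm\epsilon}P_\vartheta(|g-\vartheta|\ge\epsilon)\ge e^{-ND(\epsilon)-K\sqrt N}.$$

(b) Let $\tau_1=0$, $\tau_{n+1}=\tau_n+b_n/\sqrt N$ and $\bar\theta=\frac1N\sum_{n\le N}(\tau_n+\tau_{n+1})/2$. Then
$$P_\theta(|\bar\theta-\theta|\ge\epsilon)\le e^{-ND(\epsilon)+K\sqrt N}.$$

*Proof:* See Appendix A. ■

Thus $D(\epsilon)$, which is also the exponent of the sample median, is the best one-bit exponent. Part (a) is a two-point bound in the manner of Bahadur [11], and rests on the known principle that feedback does not improve a Chernoff exponent [12]. The estimate in (b) is essentially that of Dixon and Mood [13]. Averaged sign recursions were shown to have optimal variance in [7].

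## III. Maximum Likelihood Approach

### A. The Recursion

Fix $\Delta>0$. As in [1], take $\tau_1=0$ and $\tau_2=\Delta b_1$. Put

$$\ell_k(y)=\ln\Phi(b_k(y-\tau_k)),\qquad L_n=\sum_{k\le n}\ell_k,\qquad S_n=L_n'.$$

For $n\ge2$, the estimate $\hat\theta_n=\tau_{n+1}$ is the zero of the decreasing function $S_n$.

The recursion requires $b_2=-b_1$, and we call such bit strings *admissible*. This requirement fails with positive probability for every $\Delta$. We give the scheme the benefit of conditioning on it, and study

$$p_N(\epsilon)=P_\theta\big(|\hat\theta_N-\theta|\ge\epsilon\ \big|\ b_2=-b_1\big).$$

An admissible string $b$ has probability $P_\theta(b)=e^{L_N(\theta)}$. The conditioning contributes only a constant factor.

### B. Error Exponent

*Proposition 2:* Fix $\Delta>0$ and $\theta$, and let $N$ be sufficiently large.

(a) For each fixed $M>0$, some admissible string $b$ has $\hat\theta_N\ge M$ and
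$$P_\vartheta(b)\ge2^{-N}e^{-KN^{3/4}}\quad\text{for all }|\vartheta|\le M.$$

(b) If $\epsilon\ge5/2$, then $p_N(\epsilon)\le2^{-N}e^{-N^{3/4}/K}$.

*Proof:* See Appendix C. ■

Taking $M=|\theta|+\epsilon$ in (a) gives $p_N(\epsilon)\ge2^{-N}e^{-KN^{3/4}}$ for every $\epsilon$. Any other fusion rule must also answer on this string. It therefore errs by at least $\epsilon$, with at least this probability, under one of $\theta\pm\epsilon$. The ceiling is a property of the thresholds.

To state the exponent for all $\epsilon$, let $\kappa$ be the locally bounded solution of the renewal equation

$$\lambda_0\kappa(x)=c(x)+c(-x)+\int_0^x\kappa(s)c(x-s)\,ds,\qquad x\ge0.$$

Since $c/\lambda_0$ is a probability density on $[0,\infty)$, the kernel $\kappa$ is continuous and positive, with $\kappa(0)=2\lambda_0$ and $\kappa(x)\le K(1+x)$ [14, Ch. XI]. Integration gives

$$\lambda(-x)=\lambda(x)+\int_0^x\kappa(s)\lambda(x-s)\,ds.\tag{3}$$

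In words, as the threshold descends, one $+1$ bit is offset in the score by one $-1$ bit at the same place and by $-1$ bits of density $\kappa(s)$ at distance $s$ below it.

Let $\mu\neq0$ be a finite measure on $[0,\infty)$ with finite second moment. It will describe the positions of the $+1$ bits relative to the final estimate. Define

$$r_\mu(y)=\int_{x>y}\kappa(x-y)\,\mu(dx)\quad(y\ge0),\qquad\nu_\mu=2\mu+r_\mu\,dy,\qquad q_\mu=\frac{d\mu}{d\nu_\mu}.$$

With $\mathrm{kl}$ the binary relative entropy and $|\cdot|$ the total mass, set

$$R_t(\mu)=\int\mathrm{kl}\big(q_\mu(x)\,\|\,\Phi(-x-t)\big)\,\nu_\mu(dx),\qquad E(\epsilon)=\min_{t=\pm\epsilon}\ \inf_\mu\frac{R_t(\mu)}{|\nu_\mu|}.$$

Under the normalization $|\nu_\mu|=1$, each infimum is a convex program.

*Proposition 3:* For all $\Delta>0$, $\theta\in\mathbb R$ and $\epsilon>0$,

$$\lim_{N\to\infty}-\frac1N\ln p_N(\epsilon)=E(\epsilon).$$

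The function $E$ is nondecreasing and has the following properties.

(a) $E(\epsilon)\le\ln2$, with equality for $\epsilon\ge5/2$.

(b) $E(\epsilon)<D(\epsilon)$ for every $\epsilon>0$.

(c) $E(\epsilon)\sim\epsilon^2/\pi$ as $\epsilon\to0$.

*Proof:* See Appendix D. ■

## IV. Numerical Results

The table evaluates the exponents in nats per sensor. No simulation is involved.

| $\epsilon/\sigma_w$ | Unquantized mean | AQ-FS of Proposition 1 | AQ-ML | AQ-FS / AQ-ML |
|---|---|---|---|---|
| 2.5 | 3.125 | 1.851 | 0.693 | 2.7 |
| 3 | 4.5 | 2.611 | 0.693 | 3.8 |
| 4 | 8 | 4.487 | 0.693 | 6.5 |
| 6 | 18 | 9.675 | 0.693 | 14.0 |

By (2), the unavoidable loss from one-bit quantization grows from a factor $\pi/2$ to a factor $2$ as $\epsilon$ increases. The loss of AQ-ML is unbounded. Since $D(1.49)<\ln2$, the plateau begins between $1.49$ and $2.5$, and we have not located its onset exactly.

These are limiting comparisons, and the $N^{3/4}$ correction is significant at moderate $N$. They concern the recursion of [1], whose thresholds are not clipped.

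## Appendix A: Proof of Proposition 1

(a) We first show that every binary quantizer, with output laws $P_\pm$ under $\theta\pm\epsilon$, satisfies

$$\sum_bP_+(b)^sP_-(b)^{1-s}\ge e^{-D(\epsilon)},\qquad0\le s\le1.\tag{4}$$

The left side is concave in $(P_+,P_-)$. By the Neyman–Pearson lemma, it therefore suffices to treat thresholds. By symmetry, take success probabilities $\Phi(a)$ and $\Phi(a')$ with $a-a'=2\epsilon$ and $a\ge|a'|$. Put

$$m=sa+(1-s)a',\qquad v=sa^2+(1-s)a'^2=m^2+4s(1-s)\epsilon^2.$$

By (2), minus the logarithm of the left side of (4) is at most

$$\psi(v)-\ln\cosh\big(sz(a)+(1-s)z(a')\big).$$

Suppose $m\ge0$. Then $sz(a)+(1-s)z(a')\ge z(m)$. This follows from convexity if $a'\ge0$, and from the monotonicity of $z(x)/x$ in $|x|$ if $a'<0$. The bound is thus at most $\psi(v)-\psi(m^2)\le\psi(\epsilon^2)$. If $m<0$, increasing $s$ until $m=0$ does not decrease $v$, so $v\le\epsilon^2$. This proves (4).

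After each history, draw the next bit from $Q\propto P_+^sP_-^{1-s}$, where $s$ minimizes the left side of (4). Both divergences of $Q$ from $P_\pm$ equal the Chernoff information, so they are at most $D(\epsilon)$. The variables $\ln(Q/P_\pm)$ have uniformly bounded variance under $Q$. Indeed, $Q\le e^{D(\epsilon)}(P_++P_-)$, we have $\ln^2\rho\le\rho+1/\rho$, and $\sum_b P_\pm^2/P_\mp\le e^{4\epsilon^2}$ by data processing.

By Chebyshev's inequality, both cumulative log-likelihood ratios are at most $ND(\epsilon)+K\sqrt N$ on a set of $Q$-probability at least $1/2$. On every string, $g$ is at distance at least $\epsilon$ from one of $\theta\pm\epsilon$. This proves (a).

(b) Let $\delta=N^{-1/2}$ and $m_k=(\tau_k+\tau_{k+1})/2$. Write

$$\ln\Phi(\pm x+\delta/2)=-\ln2-D_\delta(x)\pm z_\delta(x),$$

where $D_\delta$ is even and convex and $z_\delta$ is odd and increasing. Then

$$\ln P_\theta(b)=-N\ln2-\sum_kD_\delta(\theta-m_k)+\sum_kb_kz_\delta(\theta-m_k).$$

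In the last sum, opposite crossings of a lattice edge cancel. Each remaining edge occurs once, and only those between $0$ and $\theta$ contribute positively. That sum is therefore at most $K\sqrt N$.

If $|\bar\theta-\theta|\ge\epsilon$, Jensen's inequality bounds the first sum below by $ND_\delta(\epsilon)\ge ND(\epsilon)-K\sqrt N$. Summing over at most $2^N$ strings proves (b).

## Appendix B: Pathwise Properties of the Recursion

Say that bit $k$ *agrees with* $y$ if either $b_k=-1$ and $\tau_k\ge y$, or $b_k=1$ and $\tau_k<y$. Otherwise it *contradicts* $y$. Let $A_n(y)$ and $C_n(y)$ be the sums of $|\ell_k'(y)|$ over the agreeing and the contradicting bits $k\le n$. Since $S_n(\hat\theta_n)=0$, we may define

$$F_n=\sum_{k\le n,\ b_k=1}\lambda(\hat\theta_n-\tau_k)=\sum_{k\le n,\ b_k=-1}\lambda(\tau_k-\hat\theta_n).$$

*Lemma 1:* For every admissible string and every $n\ge2$, the following hold.

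(a) There is a function $e_n\ge0$ with $\int e_n\le K\sqrt n$ such that, for all $y$,
$$\sum_{k\le n}\mathbf 1\{\tau_k\ge y\}\,\ell_k'(y)=S_n(y)^+-e_n(y).\tag{5}$$
In particular, $C_n(y)-A_n(y)=|S_n(y)|-2e_n(y)\le|S_n(y)|$.

(b) $F_n\ge\sqrt n/K$ and $|\tau_{n+1}-\tau_n|\le K/F_n$.

(c) $0\le L_n(\hat\theta_n)+n\ln2\le K\sqrt n$ and $|\hat\theta_n|\le K\sqrt n$.

(d) $(1+|\hat\theta_n|)F_n\ge n^{3/4}/K$.

*Proof:* Identity (5) is a discrete form of Tanaka's formula, and we use it to define $e_n$. The lower of the first two thresholds carries $+1$ and the upper carries $-1$. Hence $e_2$ vanishes outside the interval between them, and $0\le e_2\le2\lambda_0$. For $k\ge3$, we have $S_{k-1}(y)\ge0$ exactly when $y\le\tau_k$, so

$$e_k(y)-e_{k-1}(y)=S_k(y)^+-\mathbf 1\{\tau_k\ge y\}S_k(y)\ge0.$$

This vanishes unless $y$ lies between $\tau_k$ and $\tau_{k+1}$, where it is at most $|S_k(\tau_k)|=\lambda_0$. The integral bound in (a) will thus follow from (b). We also obtain $A_n(\hat\theta_n)\ge F_n$.

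For (b), replace $\hat\theta_n$ by $y$ in the two sums defining $F_n$. One decreases in $y$ and the other increases, so $F_n$ is the minimum over $y$ of their maximum. Hence $F_n$ is nondecreasing in $n$, and $F_n\ge F_2>0$.

Let $\tau_j$, with $3\le j\le n$, be the last threshold in a given unit interval. Each earlier threshold in that interval contributes at least $\lambda(1)$ to $2F_{j-1}$. So every unit interval contains at most $KF_n$ of the first $n$ thresholds. With $d=\max_{k\le n+1}|\tau_k|$, this gives

$$n\le KF_n(1+d).\tag{6}$$

The initial bits and (1) give $F_k\ge|\hat\theta_k|-\Delta$. Therefore $d\le F_n+\Delta$ and $n\le KF_n^2$.

For $x\ge0$, convexity and log-concavity give

$$|\lambda(x+s)-\lambda(x)|\ge\lambda(x)\big(1-\lambda(|s|)/\lambda_0\big).$$

Apply this to the bits agreeing with $\hat\theta_n$, with $|s|=|\tau_{n+1}-\tau_n|$. All the $\ell_k'$ are decreasing, so for $n\ge3$,

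$$\lambda_0=|S_n(\tau_n)|\ge F_n\big(1-\lambda(|s|)/\lambda_0\big).$$

If $F_n\ge2\lambda_0$, this yields $|s|\le K/F_n$. If $F_n<2\lambda_0$ or $n=2$, the same bound follows from $|s|\le2d$. This proves (b) and (a).

For (c), note that $L_2(\hat\theta_2)=2\ln\Phi(\Delta/2)$. For $k\ge3$,

$$L_k(\hat\theta_k)-L_{k-1}(\hat\theta_{k-1})+\ln2=L_k(\tau_{k+1})-L_k(\tau_k)\in\big[0,\lambda_0|\tau_{k+1}-\tau_k|\big].$$

Summing gives the first claim. By (1), the bits contradicting $\hat\theta_n$ then satisfy

$$\sum_{\rm contr.}(\tau_k-\hat\theta_n)^2\le2n\ln2.\tag{7}$$

Applying (7) to the initial bits gives $|\hat\theta_n|\le K\sqrt n$.

For (d), fix a large constant $K_0$. If $d\le4|\hat\theta_n|+K_0$, use (6). Otherwise assume, by symmetry, that some threshold equals $+d$. Every step with an endpoint above $d/2$ has length at most $K/d$, by (b) and $F_k\ge|\hat\theta_k|-\Delta$. The climb to $d$ therefore uses at least $d^2/K$ bits $+1$ at thresholds above $d/2$. Each contributes at least $d/4$ to $F_n$. Hence $d^3\le KF_n$, and (6) gives $n\le KF_n^{4/3}$. ■

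## Appendix C: Proof of Proposition 2

(a) Take $b_1=1$, $b_2=-1$ and $b_3=\dots=b_j=1$, with $j$ large. For $k>j$, take $b_k=-1$ if $\tau_k>M+1$, and $b_k=1$ otherwise.

For $k\le j$ there is only one negative bit, so $F_k\le\lambda_0+\hat\theta_k$. Lemma 1 then gives $\tau_k\asymp\sqrt k$ for large $k\le j+1$. With $\Lambda_j=-L_j(M+1)$, it follows that

$$\Lambda_j\asymp j^2,\qquad\Lambda_{j+1}-\Lambda_j\le Kj,\qquad|L_j(y)+\Lambda_j|\le Kj^{3/2}\quad(|y|\le M+1).$$

Let $T$ be the first $n>j$ with $\hat\theta_n\le M+1$. Steps after time $j$ are shorter than one. Until time $T$, the positive bits therefore give $F_n\le Kj^{3/2}$. By Lemma 1(b), $T$ is finite and $\sqrt T\le Kj^{3/2}$. From time $T$ on, the estimate stays in $[M,M+2]$.

For every $y\le\hat\theta_T$, (1) gives

$$0\le-\sum_{j<k\le T}\ell_k(y)\le KF_T\le Kj^{3/2}.$$

Hence $L_T(y)=-\Lambda_j+O(j^{3/2})$, both for $|y|\le M$ and for $y=\hat\theta_T$. Lemma 1(c) now yields

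$$|T\ln2-\Lambda_j|\le K_1j^{3/2}$$

for a constant $K_1$.

Choose the largest $j$ with $\Lambda_j+K_1j^{3/2}\le N\ln2$. Then $j\asymp\sqrt N$ and $0\le N-T\le KN^{3/4}$. Each of the last $N-T$ bits has probability at least $1/K$ under every $|\vartheta|\le M$. Therefore $L_N(\vartheta)\ge-N\ln2-KN^{3/4}$.

(b) Take an admissible string with $|\hat\theta_N-\theta|\ge5/2$. Round $\hat\theta_N$ away from $\theta$ to a point $u\in\mathbb Z/N$. There are at most $KN^{3/2}$ possible values of $u$.

Put $t=u-\theta$, $y_k=|\tau_k-u|$, $A=A_N(u)$ and $C=C_N(u)$. Let $m$ be the number of bits contradicting $u$. Since $c<1$, we have $|S_N(u)|\le1$ and $A+C\ge2F_N-1$. Thus $C\le A+1$ and $A\ge F_N-1$.

*Likelihood bound.* Define

$$B(x,s)=\ln\Phi(x)+s\lambda(x)-\ln\Phi(x+s)=\int_0^s(s-v)c(x+v)\,dv,$$

and put $\beta=\lambda_0|t|-\ln2>1.30$. Let $x\ge0$ and $|s|=|t|$. Monotonicity of $c$ and (1) give

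$$B(x,s)\ge B(x,|t|)\ge\beta\lambda(x)/\lambda_0,\qquad B(-x,s)\ge B(0,s)\ge\beta.$$

Since $|t|\le K\sqrt N$, Lemma 1(c) gives

$$\begin{aligned}L_N(\theta)&=L_N(u)-tS_N(u)-\sum_kB\big(b_k(u-\tau_k),-b_kt\big)\\&\le-N\ln2+K\sqrt N-\beta(A/\lambda_0+m).\end{aligned}\tag{8}$$

*Counting bound.* Give an agreeing bit the weight $2^{-e^{-y_k/2}/4}$ and a contradicting bit the weight $(1-2^{-1/4})e^{-y_k/2}$. By convexity, these two weights sum to at most one. Their product $W_u(b)$ along the string therefore satisfies $\sum_bW_u(b)\le1$ for each fixed $u$.

By (5), both $\sum_k\mathbf 1\{\tau_k\ge y\}\ell_k'(y)$ and $-\sum_k\mathbf 1\{\tau_k<y\}\ell_k'(y)$ are at least $-e_N(y)$. Integrate them against $e^{-|y-u|/2}$, over $y>u$ and $y<u$ respectively. This gives

$$\sum_{\rm agr.}\int_0^{y_k}e^{-v/2}\lambda(y_k-v)\,dv\le\sum_{\rm contr.}\int_0^{y_k}e^{-v/2}\lambda(v-y_k)\,dv+K\sqrt N\le2C+K\sqrt N.$$

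Each integral on the left is at least $e^{-y_k/2}\ln(2\Phi(y_k))$. Using (1), we obtain

$$\ln2\sum_{\rm agr.}e^{-y_k/2}\le2C+\frac{\ln2}{\lambda_0}A+K\sqrt N,\qquad\frac12\sum_{\rm contr.}y_k\le\frac\pi4(C-\lambda_0m).$$

Consequently

$$-\ln W_u(b)\le\Big[\lambda_0\Big(\frac12+\frac\pi4\Big)+\frac{\ln2}4\Big]\frac A{\lambda_0}+\Big[-\ln(1-2^{-1/4})-\frac{\pi\lambda_0}4\Big]m+K\sqrt N.$$

The two brackets equal $1.198\ldots$ and $1.211\ldots$, and both are below $1.22$.

*Combination.* We have $\beta-1.22\ge(1+|t|)/K$. Lemma 1(d) therefore gives $(\beta-1.22)A\ge N^{3/4}/K$. By (8), for large $N$,

$$P_\theta(b)\le2^{-N}e^{-N^{3/4}/K}\,W_u(b).$$

Summing over $b$ and $u$ proves (b).

## Appendix D: Proof of Proposition 3

### A. The Functional

Put $\mu_-=\mu+r_\mu\,dx$ and let $h$ be the binary entropy. Then $R_t=U_t-H$, where

$$U_t(\mu)=-\int\ln\Phi(-x-t)\,\mu(dx)-\int\ln\Phi(x+t)\,\mu_-(dx),\qquad H(\mu)=\int h(q_\mu)\,d\nu_\mu.$$

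Equation (3) gives

$$\int_{x\ge y}\lambda(y-x)\,\mu(dx)=\int_{x\ge y}\lambda(x-y)\,\mu_-(dx),\qquad y\ge0.\tag{9}$$

At $y=0$, this says that the convex function $t\mapsto U_t(\mu)$ is minimized at $t=0$. So $E$ is nondecreasing. Integrating (9) over $y$ gives

$$U_0(\mu)=|\nu_\mu|\ln2.\tag{10}$$

For $\mu=\delta_d$ with $d\to\infty$, we have $U_t-U_0=O(d)$, $U_0\ge d^2/2$ and $H\ge0$. Hence $E\le\ln2$.

*Lemma 2:* Consider admissible strings of lengths $n\to\infty$ with $\hat\theta_n\to u\in\mathbb R$. Suppose that $n^{-1}\sum_{b_k=\pm1}\delta_{\tau_k-u}$ converges vaguely to $\nu_\pm$. Then the restriction $\mu$ of $\nu_+$ to $[0,\infty)$ has finite second moment, and $\nu_-=\mu+r_\mu\,dx$ on $[0,\infty)$. The mirror statement, with $\nu_+$ and $\nu_-$ exchanged, holds on $(-\infty,0]$.

*Proof:* By (7), the second moment is finite. Also by (7), thresholds at distance more than $d$ from $u$ contribute $O(1/d)$ to $n^{-1}\sum_k|\ell_k'(y)|$, locally uniformly in $y$.

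We may therefore integrate (5) against a continuous function compactly supported in $(u,\infty)$, divide by $n$, and pass to the limit. This gives (9), with $\nu_-$ in place of $\mu_-$, for almost every $y>0$. Hence $G(y)=(\nu_--\mu_-)[y,\infty)$ satisfies

$$G(y)=\int_0^\infty G(y+s)\frac{c(s)}{\lambda_0}\,ds.$$

By left continuity, this holds for all $y>0$. Since $G$ is bounded and vanishes at infinity, iteration gives $G=0$. The negative half-line is symmetric.

Finally, $S_n(\hat\theta_n)=0$ makes the limiting score at $u$ vanish. Each open half-line contributes zero to it, by (9). Thus $\nu_+\{0\}=\nu_-\{0\}$. ■

### B. Upper Bound on the Probability

We use the method of types [15]. By Proposition 2(b) and $E\le\ln2$, it suffices to consider strings with $\epsilon\le|\hat\theta_N-\theta|\le5/2$.

Divide the line into cells $I$ of width $N^{-1/4}$. Classify the strings by the numbers $n_I^\pm$ of bits $\pm1$ whose thresholds lie in each cell. By Lemma 1(c), only $O(N^{3/4})$ cells can be occupied, so there are $e^{o(N)}$ classes.

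A string is determined by its subsequences in the cells, because the current threshold identifies the subsequence to read next. A class thus has at most $\exp\sum_I\mathcal H(n_I^+,n_I^-)$ members, where $\mathcal H(a,a')=(a+a')h(a/(a+a'))$. The probability in question is at most

$$\exp\Big(o(N)+\max_b\Big[L_N(\theta)+\sum_I\mathcal H(n_I^+,n_I^-)\Big]\Big).$$

From any subsequence of maximizers, extract a further one to which Lemma 2 applies, with $u=\theta+t$ and $|t|\ge\epsilon$. The limit splits into a right part generated by $\mu$ and a reflected left part generated by $\mu'$. We assign the atom at zero to $\mu$, and either part may vanish. Their total mass is $a=|\nu_\mu|+|\nu_{\mu'}|\le1$.

The difference $\ell_k(\theta)-\ell_k(\hat\theta_N)$ grows at most linearly in the threshold for contradicting bits, and vanishes at infinity for agreeing bits. By (7), its average converges to the corresponding integral. Lemma 1(c) and (10) then give

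$$N^{-1}L_N(\theta)\to-U_t(\mu)-U_{-t}(\mu')-(1-a)\ln2.$$

Since $\mathcal H$ is superadditive, merging cells can only increase the entropy sum. Merge them, up to endpoint shifts of $N^{-1/4}$, into two tails and a fixed finite partition of $[u-d,u+d]$ whose endpoints are not atoms of the limit. By (7), the tails contribute at most $2N\mathcal H(K/d^2,1)$.

Let $N\to\infty$, then refine the partition, and then let $d\to\infty$. By martingale convergence,

$$\limsup N^{-1}\sum_I\mathcal H(n_I^+,n_I^-)\le H(\mu)+H(\mu').$$

The exponent is therefore at least

$$R_t(\mu)+R_{-t}(\mu')+(1-a)\ln2\ge aE(\epsilon)+(1-a)\ln2\ge E(\epsilon).$$

### C. Lower Bound on the Probability

*Reduction.* It suffices to treat $\mu=p\,dx+\alpha\delta_d$, where $p$ is continuous and positive on $[0,d]$ and $\alpha>0$ is arbitrarily small.

To see this, restrict a general $\mu$ to $[0,j]$ and convolve it with a rescaled smooth probability density supported in $[0,1/j]$. Then add $j^{-4}(dx|_{[0,j+1]}+\delta_{j+1})$. As $j\to\infty$, both $U_t$ and $|\nu_\mu|$ converge, since they are integrals of continuous functions of at most quadratic growth. With $p$ the density of the absolutely continuous part of $\mu$,

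$$H(\mu)=2|\mu|\ln2+\int\big[\mathcal H(p,p+r_\mu)-2p\ln2\big]\,dx.$$

The integrand is nonnegative and converges almost everywhere along the approximation. By Fatou's lemma, the limiting value of $R_t$ is no larger than the original one.

*Construction.* Normalize $|\nu_\mu|=1$, and put $u=\theta+t$ with $|t|>\epsilon$. The function $q=p/(2p+r_\mu)$ on $[0,d)$ extends continuously to $[0,d]$ with values in $(0,1/2)$. Generate a random string, with law $Q$, as follows.

- Set $b_1=1$ and $b_2=-1$. For $3\le k\le2\alpha N$, set $b_k=\operatorname{sgn}(u+d-\tau_k)$.
- Afterwards, force $b_k=-1$ if $\tau_k>u+d$, and force $b_k=1$ if $\tau_k<u$. Otherwise choose $b_k=1$ with probability $q(\tau_k-u)$.

An endless run of equal bits drives the threshold to $\pm\infty$, because $F_n\to\infty$. Also, the steps tend to zero. So the thresholds of the first stage converge to $u+d$, and those of the second stay within $o(1)$ of $[u,u+d]$.

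*Identification of the limit.* Measure positions from $u$. By Lemma 2, the first stage contributes $\alpha\delta_d$ to each of $\nu_\pm$. Realize the strings for all $N$ on one probability space. By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, almost surely every subsequential limit has the form

$$\nu_+=\alpha\delta_d+f_0\delta_0+q\omega,\qquad\nu_-=(\alpha+f_d)\delta_d+(1-q)\omega,\qquad\hat\theta_N-u\to v\in[0,d].$$

Here $\omega$ is the occupation measure of the unforced bits of the second stage, and $f_0,f_d$ are the fractions of its forced bits. The total mass is one.

Apply Lemma 2 centered at $v$. The measure $\nu_+-\nu_-$ has no atoms, so $f_d=0$ and $\omega$ has no atoms in $(0,d]$. On $(v,d)$ we have $(1-2q)\omega=r\,dx$, where

$$r(y)=\alpha\kappa(d-y)+\int_y^d\kappa(x-y)\frac{q(x)}{1-2q(x)}\,r(x)\,dx.$$

This Volterra equation has a unique bounded solution, and $r_\mu$ solves it. Hence $(\nu_+,\nu_-)=(\mu,\mu_-)$ on $(v,d]$.

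Suppose $v>0$. The mirror statement gives $\nu_+\ge\nu_-$ on $(0,v)$, which forces $\omega(0,v)=0$ because $q<1/2$. On that interval the density of $\nu_+-\nu_-$ is at least $\kappa(y)\nu_-\{0\}$. So $\nu_-\{0\}=0$, and then $\nu_+\{0\}=0$. The total mass would be $\nu_\mu[v,d]<1$, a contradiction.

Thus $v=0$. Since $\nu_\mu(0,d]=1$, no mass remains at zero.

*Change of measure.* We have shown that, in $Q$-probability,

$$\hat\theta_N\to u,\qquad N^{-1}L_N(\theta)\to-U_t(\mu),\qquad N^{-1}\ln Q(b)\to-H(\mu)+2\alpha\ln2.$$

Therefore

$$\liminf N^{-1}\ln p_N(\epsilon)\ge-R_t(\mu)-2\alpha\ln2.$$

Remove the approximation, let $t\to\pm\epsilon$, and optimize over $\mu$. This proves the limit formula. Part (a) now follows from Proposition 2(b).

### D. Parts (b) and (c)

For (b), let $\mu$ be Lebesgue measure on $[0,\eta]$. As $\eta\to0$, we have $1-2q_\mu(x)=\lambda_0(\eta-x)+o(\eta)$. Use the identity

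$$\mathrm{kl}(q\,\|\,\Phi(-y))=\mathrm{kl}(q\,\|\,\tfrac12)+D(y)-(1-2q)z(y)$$

to obtain

$$\frac{R_\epsilon(\mu)}{|\nu_\mu|}=D(\epsilon)+\frac\eta2\big[D'(\epsilon)-\lambda_0z(\epsilon)\big]+o(\eta).$$

By (2), $D'(\epsilon)<2\epsilon/\pi=\lambda_0^2\epsilon\le\lambda_0z(\epsilon)$. The bracket is negative, which proves (b).

For (c), the upper bound follows from (b) and (2). For the lower bound, it suffices to consider $\mu$ with $|\nu_\mu|=1$ and $R_t(\mu)\le t^2$. Then $R_0(\mu)\le t^2$, and (10) gives

$$R_0(\mu)=\int\mathrm{kl}(q_\mu\,\|\,\Phi(-x))\,d\nu_\mu=\int\mathrm{kl}(q_\mu\,\|\,\tfrac12)\,d\nu_\mu.$$

Pinsker's inequality, applied to both expressions, yields $\int(\Phi(x)-\frac12)^2\,d\nu_\mu\le2t^2$. So $\nu_\mu$ concentrates at zero as $t\to0$, uniformly over these $\mu$. Since $U_t$ is stationary at zero and $c$ is decreasing,

$$R_t\ge U_t-U_0\ge\frac{t^2}2\int c(x+|t|)\,\nu_\mu(dx)=(1-o(1))\frac{t^2}\pi.$$

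This proves (c).

## References

[1] J. Fang and H. Li, "Distributed adaptive quantization for wireless sensor networks: A maximum likelihood approach."

[2] H. Li and J. Fang, "Distributed adaptive quantization and estimation for wireless sensor networks," *IEEE Signal Processing Lett.*, vol. 14, 2007.

[3] H. Papadopoulos, G. Wornell, and A. Oppenheim, "Sequential signal encoding from noisy measurements using quantizers with dynamic bias control," *IEEE Trans. Inform. Theory*, vol. 47, 2001.

[4] C. F. J. Wu, "Efficient sequential designs with binary data," *J. Amer. Statist. Assoc.*, vol. 80, 1985.

[5] Z. Ying and C. F. J. Wu, "An asymptotic theory of sequential designs based on maximum likelihood recursions," *Statist. Sinica*, vol. 7, 1997.

[6] H.-H. Chang and Z. Ying, "Nonlinear sequential designs for logistic item response theory models with applications to computerized adaptive tests," *Ann. Statist.*, vol. 37, 2009.

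[7] A. Kipnis and J. C. Duchi, "Mean estimation from one-bit measurements," *IEEE Trans. Inform. Theory*, vol. 68, 2022.

[8] I. Lau and J. Scarlett, "Order-optimal sequential 1-bit mean estimation in general tail regimes," arXiv:2604.07796, 2026.

[9] S. Kim, D. Ahn, and S. Min, "On the optimality of tracking Fisher information in adaptive testing with stochastic binary responses," arXiv:2510.07862, 2025.

[10] M. R. Sampford, "Some inequalities on Mill's ratio and related functions," *Ann. Math. Statist.*, vol. 24, 1953.

[11] R. R. Bahadur, "On the asymptotic efficiency of tests and estimates," *Sankhyā*, vol. 22, 1960.

[12] M. Hayashi, "Discrimination of two channels by adaptive methods and its application to quantum system," *IEEE Trans. Inform. Theory*, vol. 55, 2009.

[13] W. J. Dixon and A. M. Mood, "A method for obtaining and analyzing sensitivity data," *J. Amer. Statist. Assoc.*, vol. 43, 1948.

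[14] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[15] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
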